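# A Matrix Ellipsoid Theorem: Tightness $K^{1/32+\varepsilon}$ for Semi-Infinite LMIs with Perturbations of Bounded Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $m\times m$ linear matrix inequality (LMI) with $K$ perturbation matrices of bounded rank, whose coefficients range over a Euclidean ball. For every fixed $\varepsilon>0$, we give a polynomial-size LMI approximation that is tight within the factor $O(\min[m,\sqrt K]^{1/16+\varepsilon})$. Interpolation from the Matrix Cube Theorem gives $O(K^{1/4})$, and only for the analysis problem. As a consequence, the $2\to4$ norm of a $K\times m$ matrix can be approximated in polynomial time within the factor $\min[m,\sqrt K]^{1/32+\varepsilon}$. The best earlier factors known to us are $m^{1/8}$ and $K^{1/12}$. The degrees of the polynomial size and time bounds grow rapidly as $\varepsilon\to0$.

1. Semi-infinite LMIs with ellipsoidal uncertainty
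   - Motivation and examples
   - Complexity status
   - Approximations
2. Approximating semi-infinite LMIs with ellipsoidal uncertainty
3. Applications

## 1. Semi-infinite LMIs with ellipsoidal uncertainty

Throughout, $|\cdot|$ is the Euclidean norm of the entries of a vector, matrix or tensor. The spectral and nuclear norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_*$.

### Motivation and examples

We study the constraint

$$
\mathcal A_0(\zeta)+\rho\sum_{k=1}^K\delta_k\mathcal A_k(\zeta)\succeq0\qquad\forall(\delta\in\mathbb R^K:\ |\delta|\le1),\tag{R[$\rho$]}
$$

where

- $\zeta$ is the design vector, and $\rho\ge0$ is the uncertainty level;
- the $\mathcal A_k(\zeta)$ are symmetric $m\times m$ matrices, affine in $\zeta$;
- $\operatorname{Rank}\mathcal A_k(\zeta)\le\mu$ for all $\zeta$ and all $k\ge1$, with $\mu\ge1$.

In the *analysis problem*, $\zeta$ is fixed, $\mathcal A_0(\zeta)\succ0$, and we seek the largest admissible $\rho$. After a congruence, this amounts to computing

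$$
\sigma(A)=\max_{|\delta|\le1}\|A(\delta)\|,\qquad A(\delta)=\sum_{k=1}^K\delta_kA_k,\tag{1}
$$

for symmetric matrices $A_k$ of rank at most $\mu$.

**Example 1: the uncertain Lyapunov LMI.** Suppose a system matrix $M_*$ is perturbed by $\rho\sum_{i,j}\delta_{ij}h_{ij}e_ie_j^T$, with given weights $h_{ij}$ and $\sum\delta_{ij}^2\le1$. The robust version of $M^TX+XM\preceq-I$ has the form (R[$\rho$]), with $\mu=2$ and $K\le m^2$.

**Example 2: the $2\to4$ norm.** Let $V$ have rows $a_1^T,\dots,a_K^T$, and take $A_k=a_ka_k^T$. Then $\mu=1$ and

$$
\sigma(A)=\max_{|x|=1}\Big(\sum_k(a_k^Tx)^4\Big)^{1/2}=\|V\|_{2\to4}^2 .
$$

This norm is closely tied to small-set expansion and to optimization over separable quantum states [1].

### Complexity status

Example 2 shows that low rank does not make the problem easy. Computing the $2\to4$ norm is NP-hard. Under the Exponential Time Hypothesis, it has no polynomial-time constant-factor approximation [1].

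The situation is different when $\delta$ ranges over a cube. There, the Matrix Cube Theorem of Ben-Tal, Nemirovski and Roos [3, 9] gives a factor $O(\sqrt\mu)$, whatever $K$ and $m$ are.

### Approximations

We use the terminology of [9].

**Definition.** Let $\mathcal X[\rho]$ be the feasible set of (R[$\rho$]). Given a system of LMIs in $\zeta$ and auxiliary variables, let $\mathcal Y[\rho]$ be the set of $\zeta$ that extend to solutions of the system. The system is an *approximation tight within the factor $\vartheta$* if

$$
\mathcal X[\vartheta\rho]\subset\mathcal Y[\rho]\subset\mathcal X[\rho].
$$

The closest earlier results are these.

- For arbitrary ranks, there is an approximation tight within $\sqrt{\min[K,m]}$ [2].
- Nemirovski [9] singles out the ellipsoid as the main case among $\ell_p$ balls. Interpolating between the cube and the $\ell_1$ ball, he bounds (1) within the factor $O(\mu^{1/4}K^{1/4})$.
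- For the $2\to4$ norm, interpolation gives $K^{1/8}$ [11]. Guth, Maldague and Urschel improved this to $K^{1/12}$ [6]. In terms of the number of columns, Hopkins and Tiegel improved the baseline $m^{1/4}$ to $m^{1/8}$, with sum-of-squares certificates [7].

For bounded rank, and up to constants, our results compare as follows.

| Problem | Earlier factors | This paper |
|---|---|---|
| LMI approximation of (R[$\rho$]) | $K^{1/2},\ m^{1/2}$ | $K^{1/32+\varepsilon},\ m^{1/16+\varepsilon}$ |
| Analysis problem (1) | $K^{1/4},\ m^{1/2}$ | $K^{1/32+\varepsilon},\ m^{1/16+\varepsilon}$ |
| $2\to4$ norm | $K^{1/12},\ m^{1/8}$ | $K^{1/64+\varepsilon},\ m^{1/32+\varepsilon}$ |

We do not claim that the new exponents are optimal.

Our approximating LMI is a fixed level of the standard matrix sum-of-squares hierarchy [10]. The contribution is the bound on its tightness. That bound comes from an explicit polynomial in the data: a contraction of tensors placed on the points and lines of a grid.

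Two ingredients have precedents. Lemma 2 below is a bounded-rank version of the multiplicativity of $2\to4$ norms and of entanglement-breaking maps [1, 8]. The repeated use of Cauchy–Schwarz along the symmetries of a graph is familiar from box norms [5] and reflection graphs [4].

## 2. Approximating semi-infinite LMIs with ellipsoidal uncertainty

A matrix polynomial is a *sum of squares* (SOS) if it equals $\sum_jP_j(\delta)P_j(\delta)^T$ for some matrix polynomials $P_j$.

**Matrix Ellipsoid Theorem.** *Let $n\ge2$ be a power of 2, and put*

$$
D=\min\big[m,\sqrt{\mu K}\big],\qquad \vartheta=2\mu^{7/16}D^{\frac1{16}+\frac3n},\qquad L=n^{n+1},\qquad d=(n+1)L .
$$

*(i) Given symmetric $m\times m$ matrices $A_1,\dots,A_K$ of rank at most $\mu$, one can compute a number $\gamma$ such that*

$$
\sigma(A)\le\gamma\le\vartheta\,\sigma(A).
$$

*For fixed $n$, this takes one symmetric eigendecomposition, two root extractions, and a number of arithmetic operations polynomial in $K$ and $m$.*

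*(ii) Consider (R[$\rho$]), with perturbation ranks at most $\mu$. The system*

$$
\begin{gathered}
\mathcal A_0(\zeta)+\rho\sum_{k=1}^K\delta_k\mathcal A_k(\zeta)\equiv S(\delta)+(1-|\delta|^2)H(\delta),\\
S\text{ is SOS},\qquad\deg S\le2d,\qquad\deg H\le2d-2,
\end{gathered}\tag{A[$\rho$]}
$$

*in $\zeta$ and symmetric matrix polynomials $S,H$, is an approximation of (R[$\rho$]) tight within the factor $\vartheta$.*

In terms of the Gram matrix of $S$, the system (A[$\rho$]) consists of linear equations and one LMI of order $m\binom{K+d}{d}$. Its size is polynomial for fixed $n$. Taking $n\ge3/\varepsilon$ gives the factor in the abstract.

### Proof

Step A defines a polynomial bound on $\sigma$. Step B proves that it is an upper bound, with an SOS certificate. Step C estimates its tightness. Steps D and E deduce (i) and (ii).

### A. The grid bound

In Steps A–C, $C_1,\dots,C_K$ are real $m\times m$ matrices of rank at most $\mu$, not necessarily symmetric. Write

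$$
C(\delta)=\sum_k\delta_kC_k,\qquad\sigma=\max_{|\delta|\le1}\|C(\delta)\|,\qquad\tau=\sqrt\mu\,\sigma,\qquad v=\Big\|\sum_kC_k^TC_k\Big\| .
$$

For $x\in\mathbb R^m$, let $B(x)$ be the $K\times m$ matrix with rows $x^TC_k$. Thus $\delta^TB(x)y=x^TC(\delta)y$. Define the $n$-linear form

$$
Q(x_1,\dots,x_n)=\operatorname{Tr}\big[B(x_1)^TB(x_2)\,B(x_3)^TB(x_4)\cdots B(x_{n-1})^TB(x_n)\big].\tag{2}
$$

We regard it as a tensor with entries $Q[i_1,\dots,i_n]$. The index positions of a tensor are called its *legs*.

The grid $[n]^n$, where $[n]=\{1,\dots,n\}$, has $n^n$ points and $n^n$ axis-parallel lines. Put a copy of $Q$ on every point and on every line, and contract along the incidences.

Explicitly, introduce an index $i(\omega,r)\in[m]$ for each point $\omega$ and each direction $r\in[n]$. There are $L$ such indices. Set

$$
Z=\sum_{i}\ \prod_{\omega}Q\big[i(\omega,1),\dots,i(\omega,n)\big]\ \prod_{\ell}Q\big[i(\ell_1,r_\ell),\dots,i(\ell_n,r_\ell)\big].\tag{3}
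$$

Here $\ell$ runs over the lines, $r_\ell$ is the direction of $\ell$, and $\ell_1,\dots,\ell_n$ are its points in increasing order. Direct evaluation of (3) takes polynomial time for fixed $n$.

For scalar polynomials, write $f\preccurlyeq g$ when $g-f$ is SOS.

**Proposition.** *One has $Z\ge0$. The number $\beta(C)=Z^{1/(2L)}$ satisfies*

$$
|C(\delta)y|^{2L}\preccurlyeq\beta(C)^{2L}\,|\delta|^{2L}|y|^{2L}\tag{4}
$$

*as polynomials in $(\delta,y)$, and*

$$
\sigma\le\beta(C)\le m^{1/n}\,\tau^{7/8}\,v^{1/16}.\tag{5}
$$

Both estimates use the following description of a family of parallel lines. For $s\in(\mathbb R^m)^{\otimes N}$, define the $K^N\times m^N$ matrix $B_N(s)$ by linear extension of

$$
B_N(x_1\otimes\dots\otimes x_N)=B(x_1)\otimes\dots\otimes B(x_N).
$$

Then

$$
(\delta^{\otimes N})^TB_N(s)\,y^{\otimes N}=\big\langle s,(C(\delta)y)^{\otimes N}\big\rangle.\tag{6}
$$

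Now take $n$ copies of $s$, and for each $j\le N$ contract their $j$-th legs with one copy of $Q$. By multilinearity and (2), the result is

$$
F_N(s):=\operatorname{Tr}\big[(B_N(s)^TB_N(s))^{n/2}\big]\ge0.\tag{7}
$$

Deleting all lines of one direction leaves $n$ identical, disconnected slices of the grid. Hence $Z$ has the form (7), and $Z\ge0$.

### B. The grid bound is an upper bound

We use two standard facts. First, $\langle a,b\rangle^2\preccurlyeq|a|^2|b|^2$ for polynomial vectors $a,b$. Second, relations $0\preccurlyeq f\preccurlyeq g$ can be multiplied together, because products of SOS polynomials are SOS.

**Lemma 1.** *For a matrix $M$ and vectors $a,b$ with polynomial entries,*

$$
(a^TMb)^n\preccurlyeq|a|^n|b|^n\operatorname{Tr}\big[(M^TM)^{n/2}\big].
$$

*Proof.* Put $h_j=b^T(M^TM)^jb$. We can write $(M^TM)^j=M_j^TM_j$ with $M_j$ polynomial. Therefore

$$
0\preccurlyeq h_j=|M_jb|^2\preccurlyeq|b|^2\operatorname{Tr}\big[(M^TM)^j\big].
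$$

Cauchy–Schwarz gives $(a^TMb)^2\preccurlyeq|a|^2h_1$ and $h_j^2\preccurlyeq|b|^2h_{2j}$. By induction, $h_1^j\preccurlyeq|b|^{2j-2}h_j$ whenever $j$ is a power of 2. Combine these relations with $j=n/2$. ∎

Put $z=C(\delta)y$ and $\lambda=|\delta|^2|y|^2$. By (6) and Lemma 1, every tensor $s$ with polynomial entries satisfies

$$
\langle s,z^{\otimes N}\rangle^n\preccurlyeq\lambda^{Nn/2}F_N(s).\tag{8}
$$

For $0\le r\le n$, define $Z_r(z)$ as in (3), but on the smaller grid $[n]^r$. The unused legs $r+1,\dots,n$ of each point tensor are contracted with $z$. In particular,

$$
Z_0(z)=Q(z,\dots,z)=F_1(z),\qquad Z_n(z)=Z.
$$

For $r\ge1$, let $s$ be the contraction of one slice of $[n]^r$ perpendicular to direction $r$, with the $r$-th legs of its $N=n^{r-1}$ points left open. Then

$$
Z_r(z)=F_N(s),\qquad Z_{r-1}(z)=\langle s,z^{\otimes N}\rangle .
$$

Thus (8) gives

$$
Z_{r-1}(z)^n\preccurlyeq\lambda^{n^r/2}Z_r(z).
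$$

With $N=1$ and $s=z$, it also gives $|z|^{2n}\preccurlyeq\lambda^{n/2}Z_0(z)$. Induction on $r$ yields

$$
|z|^{2n^{r+1}}\preccurlyeq\lambda^{n^r(n+r)/2}Z_r(z).
$$

For $r=n$ this is (4). In particular, $\sigma\le\beta(C)$.

### C. Tightness of the grid bound

The polynomial $Z$ has degree $2L$ in the data. We remove half of these $2L$ factors in C.1, and half of the remainder in C.2, each at a cost of essentially $\tau$. Only the last quarter involves $v$.

The rank assumption enters through the next lemma and again in C.3. The norm of a trilinear form is its maximum over triples of unit vectors. Let $T(\delta,x,y)=x^TC(\delta)y$.

**Lemma 2.**

*(a) For every trilinear form $T'$ on Euclidean spaces, $\|T\otimes T'\|\le\tau\|T'\|$. Consequently, $\|B_N(s)\|\le\tau^N|s|$.*

*(b) Pair $N$ legs of a tensor $\Psi$ with $N$ legs of a tensor $\Psi'$. To each pair, apply a bilinear map obtained from $T$ by choosing two of its arguments as the inputs, in either order. The choice may vary from pair to pair. Leave all other legs open. The resulting tensor has Euclidean norm at most $\tau^N|\Psi||\Psi'|$.*

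*Proof.* (a) Write the arguments of $T\otimes T'$ as matrices $\Delta,X,Y$ with $K,m,m$ rows. Let $\Delta_k$ be the $k$-th row of $\Delta$. Then

$$
(T\otimes T')(\Delta,X,Y)=\sum_k\big\langle T'(\Delta_k,\cdot,\cdot),X^TC_kY\big\rangle\le\|T'\|\sum_k|\Delta_k|\,\|X^TC_kY\|_* .
$$

The matrix $X^TC_kY$ has rank at most $\mu$, so $\|X^TC_kY\|_*\le\sqrt\mu\,|X^TC_kY|$. If $x_i,y_j$ are the columns of $X,Y$, then

$$
\sum_k|X^TC_kY|^2=\sum_{i,j}\sum_k(x_i^TC_ky_j)^2\le\sigma^2|X|^2|Y|^2 .
$$

Cauchy–Schwarz proves the first claim. The second follows from $\|T^{\otimes N}\|\le\tau^N$.

(b) The norm of a trilinear form does not change when its arguments are permuted. Hence (a) also holds for each permuted version of $T$. A tensor product of $N$ such versions therefore has norm at most $\tau^N$.

This proves (b) when there are no other legs. In general, fix the indices on the other legs, apply this case, and sum the squared inequalities. ∎

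**C.1. From the grid to the cube.** For $0\le r\le n$, let $W_r$ be the contraction analogous to (3) on the grid $\{0,1\}^r\times[n]^{n-r}$. Points, and lines in directions $r+1,\dots,n$, carry $Q$. A line in one of the first $r$ directions has two points and carries the identity matrix. Thus $W_0=Z$.

For $r\ge1$, the networks $W_{r-1}$ and $W_r$ have the same slice perpendicular to direction $r$. Let $N$ be its number of points, and let $s$ be its contraction with the $r$-th legs open. By (7) and Lemma 2(a),

$$
0\le W_{r-1}=F_N(s)\le m^N\tau^{Nn}|s|^n,\qquad W_r=|s|^2 .
$$

Let $w_r$ be $W_r$ raised to the reciprocal of its number of points. The two networks have $nN$ and $2N$ points, so $w_{r-1}\le m^{1/n}\tau\,w_r$. Hence

$$
\beta(C)^{2n}=w_0\le m\,\tau^n\,w_n.\tag{9}
$$

**C.2. Removing the even vertices of the cube.** The network $W_n$ has a copy of $Q$ at each vertex of $\{0,1\}^n$. Two vertices that differ only in coordinate $r$ have their $r$-th legs joined. Call a vertex even or odd according to the parity of its coordinate sum. We claim that

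$$
W_n\le\big(m\,\tau^n\,|Q|\big)^{2^{n-1}}.\tag{10}
$$

At each even vertex, expand the trace in (2) as the sum of its $m$ diagonal entries. This splits $W_n$ into $m^{2^{n-1}}$ terms. Fix one term, and let $a(\omega)$ be the diagonal index selected at the even vertex $\omega$.

The form at $\omega$ is now $e_{a(\omega)}^Tu_0$, where

$$
u_n=e_{a(\omega)},\qquad
u_{r-1}=\begin{cases}B(x_r)u_r,&r\text{ even},\\ B(x_r)^Tu_r,&r\text{ odd}.\end{cases}\tag{11}
$$

Regard $u_r$ as a tensor with input legs $r+1,\dots,n$ and one output leg. Each step $(x_r,u_r)\mapsto u_{r-1}$ is a bilinear map of the kind allowed in Lemma 2(b).

For a word $\pi\in\{0,1\}^r$, consider the face of the cube whose vertices begin with $\pi$. Place $Q$ at its odd vertices and $u_r$ at its even vertices. Contract along all edges of the face, and call the result $\Psi_\pi$. Its open legs are

- legs $1,\dots,r$ of each odd vertex of the face;
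- the output leg of each even vertex of the face.

When $r=n$, the face is a single vertex. Then $|\Psi_\pi|=|Q|$ if the vertex is odd, and $|\Psi_\pi|=1$ if it is even.

Now let $\pi$ have length $r-1$. The faces $\pi0$ and $\pi1$ are joined by $2^{n-r}$ edges in direction $r$, each with one odd and one even endpoint. To obtain $\Psi_\pi$, apply step (11) on each of these edges. The two inputs of the step are leg $r$ of the odd endpoint and the output leg of the even endpoint.

One of these inputs belongs to $\Psi_{\pi0}$ and the other to $\Psi_{\pi1}$. Lemma 2(b) therefore gives

$$
|\Psi_\pi|\le\tau^{2^{n-r}}|\Psi_{\pi0}|\,|\Psi_{\pi1}| .
$$

Iterate up to the empty word. Each of the $n2^{n-1}$ edges contributes one factor $\tau$, so

$$
|\Psi_\emptyset|\le(\tau^n|Q|)^{2^{n-1}}.
$$

The term we fixed is the inner product of $\Psi_\emptyset$ with the unit vector $\bigotimes_{\omega\text{ even}}e_{a(\omega)}$. Summing over all terms proves (10).

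**C.3. The norm of $Q$.** Put $G=\sum_{a=1}^mB(e_a)\otimes B(e_a)$, a $K^2\times m^2$ matrix. Squaring the entries of (2) and summing gives

$$
|Q|^2=\operatorname{Tr}\big[(G^TG)^{n/2}\big]\le m^2\|G\|^n .
$$

The operator $G$ sends an $m\times m$ matrix $Y$ to the matrix with entries $\langle C_l,C_kY\rangle$. For every matrix $X$ of rank at most $\mu$,

$$
\Big(\sum_l\langle C_l,X\rangle^2\Big)^{1/2}=\max_{|\delta|\le1}\langle C(\delta),X\rangle\le\sigma\|X\|_*\le\tau|X| .
$$

Take $X=C_kY$ and sum the squares over $k$:

$$
|G(Y)|^2\le\tau^2\sum_k|C_kY|^2\le\tau^2v\,|Y|^2 .
$$

Thus $\|G\|\le\tau\sqrt v$, and

$$
|Q|\le m\,\tau^{n/2}v^{n/4}.\tag{12}
$$

Combining (9), (10) and (12), we obtain

$$
\beta(C)^{2n}\le m\tau^n\big(m\tau^n|Q|\big)^{1/2}\le m^2\,\tau^{7n/4}\,v^{n/8}.
$$

This proves (5), and with it the Proposition. ∎

### D. Proof of (i)

We may assume that $A\ne0$. Restrict all the $A_k$ to the span of their ranges, which is the range of $\Sigma=\sum_kA_k^2$. Its dimension $\bar m$ satisfies

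$$
\bar m\le\min[m,\mu K]\le D^2 .
$$

Let $r=\min[\bar m,\lfloor\sqrt{\mu K}\rfloor]$. Let $\Pi$ be the orthogonal projector onto the span of $r$ leading orthonormal eigenvectors $f_1,\dots,f_r$ of $\Sigma$. Set

$$
C_k'=A_k(I-\Pi),\qquad C_k''=\Pi A_k,\qquad\text{so that}\qquad A(\delta)=C'(\delta)+C''(\delta)^T.\tag{13}
$$

Both tuples have ranks at most $\mu$, and $\sigma(C'),\sigma(C'')\le\sigma(A)$. We check that both have $v\le D\sigma(A)^2$.

For $C''$,

$$
v=\max_{|y|=1}\sum_{i\le r}\sum_k(f_i^TA_ky)^2\le r\sigma(A)^2\le D\sigma(A)^2 .
$$

If $r=\bar m$, then $C'=0$. Otherwise $m\ge r+1>\sqrt{\mu K}$, so $D=\sqrt{\mu K}$. In that case $v$ for $C'$ is the $(r+1)$-st largest eigenvalue of $\Sigma$. Since $\operatorname{Tr}A_k^2\le\mu\sigma(A)^2$,

$$
v\le\frac{\operatorname{Tr}\Sigma}{r+1}\le\frac{\mu K}{r+1}\sigma(A)^2\le D\sigma(A)^2 .
$$

The Proposition, applied in dimension $\bar m$, now yields

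$$
\beta(C'),\ \beta(C'')\le\mu^{7/16}D^{\frac1{16}+\frac2n}\sigma(A).\tag{14}
$$

Take $\gamma=\beta(C')+\beta(C'')$. By (5) and (13), $\gamma\ge\sigma(A)$. By (14), $\gamma\le\vartheta\sigma(A)$.

### E. Proof of (ii)

If (A[$\rho$]) holds, the perturbed matrix is positive semidefinite on the unit sphere. By convexity, it is positive semidefinite on the ball. Hence $\mathcal Y[\rho]\subset\mathcal X[\rho]$.

Conversely, let $\zeta\in\mathcal X[\vartheta\rho]$, and suppress $\zeta$ in the notation. We have $\mathcal A_0\succeq\pm\vartheta\rho\mathcal A_k$, so $\rho\mathcal A_k$ vanishes on the kernel of $\mathcal A_0$. We can therefore write

$$
\rho\mathcal A_k=\mathcal A_0^{1/2}A_k\mathcal A_0^{1/2},\qquad A_k=A_k^T,\qquad\operatorname{Rank}A_k\le\mu,\qquad\sigma(A)\le1/\vartheta .
$$

It suffices to represent $I+A(\delta)$ as in (A[$\rho$]), since congruence by $\mathcal A_0^{1/2}$ preserves such a representation. On the common kernel of the $A_k$, this matrix is the identity. We may thus work in the $\bar m$-dimensional space of Step D.

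Write $f\preccurlyeq_\circ g$ if $g-f$ is SOS modulo $1-|\delta|^2$, and put $b=\frac12D^{-1/n}$. By (14), both $\beta(C')$ and $\beta(C'')$ are at most $b$. Hence (4) holds for both tuples with $b$ in place of $\beta$.

**Transposing $C''$.** Let $u=C''(\delta)^Ty$. Then

$$
\begin{aligned}
2|u|^{2L}&=2\big\langle y^{\otimes L},(C''(\delta)u)^{\otimes L}\big\rangle\\
&\preccurlyeq b^{2L}|y|^{2L}+b^{-2L}|C''(\delta)u|^{2L}\\
&\preccurlyeq b^{2L}|y|^{2L}+|\delta|^{2L}|u|^{2L}.
\end{aligned}
$$

It follows that $|u|^{2L}\preccurlyeq_\circ b^{2L}|y|^{2L}$.

**Adding the two parts.** Let $u'=C'(\delta)y$. Since $L$ is even and nonnegative binary forms are SOS,

$$
|u+u'|^{2L}\preccurlyeq2^L(|u|^2+|u'|^2)^L\preccurlyeq2^{2L-1}\big(|u|^{2L}+|u'|^{2L}\big).
$$

By (13),

$$
|A(\delta)y|^{2L}\preccurlyeq_\circ(2b)^{2L}|y|^{2L}.\tag{15}
$$

The SOS polynomial in this certificate has degree at most $4L$ in $\delta$ and at most $2L$ in $y$.

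**Eliminating $y$.** Substitute $y=A(\delta)^je_i$ into (15) for $j=0,\dots,n-1$, and chain the results:

$$
|A(\delta)^ne_i|^{2L}\preccurlyeq_\circ(2b)^{2Ln}=D^{-2L}.
$$

This certificate has degree at most $4L+2L(n-1)=2d$.

The univariate polynomial $t^L-Lt+L-1$ is nonnegative, hence SOS. Substituting $t=D^2|A(\delta)^ne_i|^2$ gives $|A(\delta)^ne_i|^2\preccurlyeq_\circ D^{-2}$. Summing over $i$, we get

$$
\operatorname{Tr}A(\delta)^{2n}\preccurlyeq_\circ\bar m/D^2\le1.\tag{16}
$$

**The matrix certificate.** With $A=A(\delta)$,

$$
2n(I+A)=\big[A^{2n}+2nA+(2n-1)I\big]+\big[(\operatorname{Tr}A^{2n})I-A^{2n}\big]+\big[1-\operatorname{Tr}A^{2n}\big]I .
$$

The first bracket is a nonnegative univariate polynomial evaluated at the symmetric matrix $A$, so it is SOS. The second equals

$$
\sum_{i<j}(E_{ij}A^n)(E_{ij}A^n)^T,\qquad E_{ij}=e_ie_j^T-e_je_i^T .
$$

The third is SOS modulo $1-|\delta|^2$, by (16).

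All the SOS terms have degree at most $2d$. The multiplier of $1-|\delta|^2$ therefore has degree at most $2d-2$. Hence $\zeta\in\mathcal Y[\rho]$, and the theorem is proved. ∎

## 3. Applications

### Application I: Maximizing a sum of fourth powers over the unit ball

**Corollary 1.** *Fix a power of two $n\ge2$, and let $L=n^{n+1}$. Given a real $K\times m$ matrix $V$, one can compute in polynomial time a number $\nu$ such that*

$$
\|V\|_{2\to4}\le\nu\le\min\big[m,\sqrt K\big]^{\frac1{32}+\frac1n}\,\|V\|_{2\to4}.
$$

*The bound has a certificate of fixed degree: the polynomial $\nu^{8L}|x|^{8L}-\|Vx\|_4^{8L}$ is SOS.*

*Proof.* Restrict $V$ to its row space. This preserves the norm, and the certificate lifts because $|Px|^2\preccurlyeq|x|^2$ for an orthogonal projector $P$. We may thus assume $m\le K$, so that $m\le D^2$ with $D=\min[m,\sqrt K]$.

Apply the Proposition to $C_k=a_ka_k^T$. Here $\tau=\sigma=\|V\|_{2\to4}^2$. As in Step D, $v\le m\sigma^2$. Since $|a_k|^2\le\sigma$, we also have

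$$
v=\max_{|y|=1}\sum_k|a_k|^2(a_k^Ty)^2\le\sigma\Big(\sum_k|a_k|^4\Big)^{1/2}\le\sqrt K\,\sigma^2 .
$$

By (5), $\nu=\beta(C)^{1/2}$ satisfies the stated bounds.

For the certificate, put $f=\|Vx\|_4^4$, and substitute $\delta_k=(a_k^Tx)^2$ and $y=x$ into (4). Then $f=|\delta|^2=x^TC(\delta)x$. With $g=\nu^{4L}|x|^{4L}$,

$$
f^{2L}\preccurlyeq|x|^{2L}|C(\delta)x|^{2L}\preccurlyeq gf^L\preccurlyeq\tfrac12g^2+\tfrac12f^{2L}.
$$

Hence $f^{2L}\preccurlyeq g^2$. ∎

For comparison, the matrix $G$ of Step C.3 satisfies $(\delta\otimes\delta)^TG(y\otimes y)=|C(\delta)y|^2$. Thus $\sigma^2\le\|G\|\le\tau\sqrt v$, and $\|G\|^{1/4}$ alone recovers the factor $m^{1/8}$ of [7]. Steps C.1 and C.2 each halve this exponent.

### Application II: Lyapunov stability analysis under ellipsoidal uncertainty

Consider the time-varying system

$$
\dot z(t)=M(t)z(t),\qquad M(t)\in\mathcal U_\rho=\Big\{M_*+\rho\sum_{k=1}^K\delta_kM_k:\ |\delta|\le1\Big\},
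$$

where $M_*$ is a Hurwitz $m\times m$ matrix. Its Lyapunov stability radius is

$$
\rho^*=\sup\big\{\rho:\ \exists X\succeq I\ \ \forall M\in\mathcal U_\rho:\ M^TX+XM\preceq-I\big\}.
$$

**Corollary 2.** *Suppose the ranks of the $M_k$ are bounded by a constant. For every fixed $\varepsilon>0$, there is a polynomial-size system of LMIs whose supremum $\bar\rho$ of feasible uncertainty levels satisfies*

$$
\bar\rho\le\rho^*\le O(1)\min\big[m,\sqrt K\big]^{\frac1{16}+\varepsilon}\,\bar\rho .
$$

*Proof.* Apply part (ii) of the theorem to

$$
\mathcal A_0(X)=-I-M_*^TX-XM_*,\qquad\mathcal A_k(X)=-M_k^TX-XM_k,
$$

and append the constraint $X\succeq I$. For every $X$, the rank of $\mathcal A_k(X)$ is at most twice that of $M_k$. ∎

When all entries are uncertain, as in Example 1, we have $K=m^2$. The factors of [2] and [9] are then both of order $m^{1/2}$, whereas Corollary 2 gives $O(m^{1/16+\varepsilon})$.

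### Application III: The norm of a linear mapping from $\ell_p$ to symmetric matrices

Let $\|A\|_p=\max\{\|A(\delta)\|:\|\delta\|_p\le1\}$, and put $t=\min[1/p,1-1/p]$. For bounded ranks, the estimate of [9] is tight within $O(K^{t(1-t)})$. The theorem supplies a third interpolation node, at $p=2$.

**Corollary 3.** *Suppose the symmetric matrices $A_k$ have ranks bounded by a constant. For $1\le p\le\infty$ and fixed $\varepsilon>0$, the norm $\|A\|_p$ has a polynomial-time computable upper bound that is tight within*

$$
O(1)\,K^{\,t(17/16-2t)+\varepsilon}.
$$

*For $16/15<p<16$ and small enough $\varepsilon$, this exponent is smaller than $t(1-t)$.*

*Proof.* Assume $A\ne0$. As observed in [9], the function $\phi(\alpha)=\ln\|A\|_{1/\alpha}$ is convex on $[0,1]$, with slopes in $[-\ln K,0]$.

Take the chord of $\phi$ over whichever of $[0,\frac12]$ and $[\frac12,1]$ contains $1/p$. At $1/p$, the chord lies above $\phi$ by at most $t(1-2t)\ln K$. It gives weight $2t$ to the value $\phi(\frac12)$.

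Now replace the values at the nodes by computable upper bounds:

- $\phi(1)=\ln\max_k\|A_k\|$ is known exactly.
- The Matrix Cube Theorem bounds $\|A\|_\infty$ within the factor $O(\sqrt\mu)$ [9], so $\phi(0)$ is known up to an additive $O(1)$.
- Part (i) of our theorem gives $\phi(\frac12)$ up to an additive $(\frac1{32}+\varepsilon)\ln K+O(1)$.

The total error is at most $\big(t(1-2t)+t/16+\varepsilon\big)\ln K+O(1)$. ∎
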